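# The sharp threshold for group selection by the nonnegative hierarchical lasso

Claude

*Autonomous unpublished manuscript*

For the nonnegative hierarchical lasso with $J$ groups of size at most $m$, Xie and Yang obtained the $\ell_1$ error rate $\{(m+\log J)/n\}^{1/3}$ and stated group selection consistency. We prove exact group selection under a weaker restricted eigenvalue condition. The groups may overlap freely, and the null groups may be exponentially numerous and exponentially large. Their size enters only through $\bar m=(m\wedge n)^{2/3}\log^{1/3}(e+m/n)$, and for a fixed signal the error rate improves to $n^{-1/2}+\{(\bar m+\log J)/n\}^{3/4}$.

For Gaussian designs we determine the penalty level at which exact selection begins, including its constant, whenever $\log p=o(n)$. We also show that no tuning sequence improves the new rate, and that the oracle property is attainable exactly when $\log J=o(n^{1/3})$ and $m=o(n^{1/2})$. The theory covers every bridge index $0<q<1$.

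Keywords and phrases: Nonnegative hierarchical lasso, Group bridge, Exact group selection, Phase transition, Oracle inequality.

## 1. INTRODUCTION

We work with the linear model

$$y=X\beta^*+\epsilon, \tag{1}$$

in which $X=(X_1,\dots,X_p)$ is an $n\times p$ matrix and $\beta^*\ge0$. The predictors are covered by groups $A_1,\dots,A_J$, and $\beta^*$ vanishes on most of them.

Yuan and Lin [2] introduced the group lasso for selecting whole groups. Huang et al. [3] introduced the group bridge, which also selects within groups. The hierarchical lasso of Zhou and Zhu [4] is its case of index $1/2$. The oracle theory in [3, 4], like that of Huang et al. [5] for the ordinary bridge, needs $p<n$. The review [6] noted the absence of group bridge results for $J\gg n$.

Xie and Yang [1] added the sign constraint and addressed this regime. For a fixed signal, their Theorem 3.4 gives the $\ell_1$ rate $\{(\max_j|A_j|+\log J)/n\}^{1/3}$ and asserts group selection consistency. It assumes a restricted eigenvalue condition, bounded overlap, and group sizes and a largest Gram eigenvalue that are $O(n^a)$ for some $a<1$. Their selection argument, display (41), shows that the null coefficients are small. It does not show that they are zero.

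Among related results, Zhang and Zhang [7] analysed global minimizers for separable concave penalties. Hu et al. [8] gave noiseless recovery bounds for mixed $\ell_{p,q}$ penalties. Li et al. [9] treated the noisy ungrouped problem, and Xie and Yang [10] a square-root loss with an $\ell_{2,q}$ penalty. At $q=1/2$, both again obtain the exponent $1/3$. Liu et al. [11] studied consistency of a nonnegative group bridge with disjoint groups. For other bi-level procedures, Cai et al. [12] obtained minimax rates and Liu et al. [13] obtained exact recovery under a restricted isometry condition. To our knowledge, neither the critical penalty nor the best attainable rate of the hierarchical lasso was known when $p\gg n$.

We make three contributions. First, we prove a finite-sample theorem on exact group selection for fixed designs. Second, we compute the sharp selection threshold for Gaussian designs, for groups smaller than, comparable to or much larger than $n$. Third, we prove matching lower bounds for the estimation rate and for the other tuning conditions.

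Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2. NONNEGATIVE HIERARCHICAL LASSO

Fix $0<q<1$. For $\lambda>0$, let $\hat\beta$ be any global minimizer over $b\ge0$ of

$$Q(b)=\frac1{2n}\|y-Xb\|^2+\lambda\sum_{j=1}^J\|b_{A_j}\|_1^q, \tag{2}$$

where $\|\cdot\|$ is the Euclidean norm. The case $q=1/2$ is criterion (12) of [1], without its a priori bounds on the group norms.

The active groups, those with $\beta^*_{A_j}\ne0$, are $j=1,\dots,J_1$, where $1\le J_1<J$. The others are null. We say that $\hat\beta$ *selects exactly* if $\{j:\hat\beta_{A_j}\ne0\}=\{1,\dots,J_1\}$. Put

$$N=\bigcup_{j>J_1}A_j,\qquad S=N^c,\qquad T=\operatorname{supp}\beta^*\subset S,\qquad I=S\setminus T,\qquad m=\max_{j>J_1}|A_j|.$$

Let $P_1(b)$ and $P_0(b)$ be the sums of $\|b_{A_j}\|_1^q$ over the active and the null groups, respectively. Subvectors are padded with zeros when needed. We write

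$$Z=X/\sqrt n,\qquad \xi=\epsilon/\sqrt n,\qquad \Delta=\hat\beta-\beta^*,\qquad \tau=\lambda^{1/(2-q)}.$$

The hard-thresholding penalty is $H_a(t)=at-t^2/2$ for $0\le t\le a$, and $H_a(t)=a^2/2$ for $t>a$. Maximizing $H_a(t)/t^q$ gives

$$H_a(t)\le c_qa^{2-q}t^q,\qquad c_q=\frac{(2-2q)^{1-q}}{(2-q)^{2-q}}, \tag{3}$$

with equality at $t=t_qa$, where $t_q=(2-2q)/(2-q)$. In particular, $c_{1/2}=(2/3)^{3/2}$.

Every selected group pays a minimum penalty. The next lemma is a group form of the lower bounds of Chen et al. [14].

**Lemma 2.1.** *If all columns of $Z$ have norm at most $2$ and $\hat\beta_{A_j}\ne0$, then $\lambda\|\hat\beta_{A_j}\|_1^q\ge(1-q)\tau^2/2$.*

## 3. ASYMPTOTIC PROPERTIES

### 3.1 Oracle inequalities and exact selection for fixed designs

We use two conditions.

(C1) $\epsilon\sim N(0,\sigma^2I_n)$, and $\|X_k\|^2\le n$ for all $k$.

(C2) For some $\kappa\in(0,1]$, we have $\|Z\delta\|\ge\kappa\|\delta_S\|$ whenever $\delta_{T^c}\ge0$ and $P_0(\delta)\le3P_1(\delta_T)$.

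For $q=1/2$, condition (B1) of [1] implies (C2), because our cone is smaller and $\|\delta_S\|$ is at most the $\ell_1$ norm used there.

Set $\nu=\sigma/\sqrt n$ and

$$\lambda_J=c_q(2\nu^2\log J)^{1-q/2},\qquad \bar m=(m\wedge n)^{\frac{2-2q}{2-q}}\{\log(e+m/n)\}^{\frac q{2-q}}.$$

The signal enters through

$$\pi_k=\sum_{j\le J_1:\,k\in A_j}\|\beta^*_{A_j}\|_1^{q-1}\quad(k\in S),\qquad \eta=\|\pi_T\|,$$

and, for a confidence parameter $x\ge1$, through the number of weak or zero coefficients in $S$,

$$d=\#\Big\{k\in S:\beta_k^*<2\kappa^{-1}\nu\sqrt{2(x+\log|S|)}\Big\}.$$

The following lemma is a group version of the null consistency of [7]. It requires only column normalization.

**Lemma 3.1.** *Let $\xi\sim N(0,\nu^2I_n)$, $\theta\in(0,1)$ and $x\ge1$. Let $U$ be a fixed $n\times p$ matrix with columns of norm at most one. Put*

$$a=\nu\{2\theta^{-3}(\log J+x)\}^{1/2},\qquad \mu=C_0(\nu^2\bar m)^{1-q/2},$$

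*with $C_0=C_0(q,\theta)$ large enough. With probability at least $1-2e^{-x}$, every $b$ supported on $N$ satisfies*

$$\xi^\top Ub\le\frac\theta2\|Ub\|^2+\sum_{j>J_1}\big\{H_a(\|b_{A_j}\|_1)+\mu\|b_{A_j}\|_1^q\big\}. \tag{4}$$

**Theorem 3.1.** *Assume (C1) and (C2), and let $\alpha\in(0,1]$ and $x\ge1$. There is $C=C(q,\alpha)$ for which the following holds with probability at least $1-5e^{-x}$. For all $\lambda$ with*

$$\lambda\ge\max\Big\{(1+\alpha)\lambda_J,\ C[\nu^2(\bar m+d+x)]^{1-q/2}\Big\},\qquad \lambda^{\frac{1-q}{2-q}}\le\frac{\kappa}{C\eta}, \tag{5}$$

*every minimizer $\hat\beta$ selects exactly and satisfies*

$$\kappa\|\Delta\|\le\|Z\Delta\|\le2\nu\big(\sqrt{|S|}+\sqrt{2x}\big)+2\lambda\eta/\kappa. \tag{6}$$

**Remark 3.1.** The theorem allows growing sparsity and, being uniform in $\lambda$, data-dependent tuning. Its proof also covers (2) without the sign constraint: use $|\beta_k^*|$ in the definition of $d$ and delete $\delta_{T^c}\ge0$ from (C2). This gives group bridge selection in the regime left open in [6].

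We now specialize to the setting of [1, Theorem 3.4].

(C3) The active groups, $S$, $\beta_S^*$ and $\sigma$ are fixed, while $n,p\to\infty$ and $\log(Jm)=o(n)$.

Under (C3), $\log J+\bar m\to\infty$ and

$$\bar\lambda_n:=\{\sigma^2(\log J+\bar m)/n\}^{1-q/2}\to0.$$

For a positive definite matrix $\Sigma$, let $\mathcal U(\Sigma,w)$ minimize $u^\top\Sigma u/2-u^\top w$ over $\{u\in\mathbb R^S:u_I\ge0\}$.

**Theorem 3.2.** *Assume (C1)–(C3) with $\kappa$ fixed. Let $C\bar\lambda_n\le\lambda_n\to0$, with $C=C(q)$ large enough. Then:*

*(i) $\hat\beta$ selects exactly with probability tending to one.*

*(ii) $\|\hat\beta-\beta^*\|_1=O_p(n^{-1/2}+\lambda_n)$.*

*If in addition $Z_S^\top Z_S\to\Sigma\succ0$, then:*

*(iii) When $\sqrt n\lambda_n\to\lambda_0<\infty$, we have $\sqrt n\Delta_S\to_D\mathcal U(\Sigma,V-q\lambda_0\pi)$, where $V\sim N(0,\sigma^2\Sigma)$.*

*(iv) When $\sqrt n\lambda_n\to\infty$, we have $\Delta_S/\lambda_n\to_p\mathcal U(\Sigma,-q\pi)$. If also $\Sigma_{IT}\Sigma_{TT}^{-1}\pi_T<\pi_I$ coordinatewise, then $\mathbb P(\operatorname{supp}\hat\beta=T)\to1$.*

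**Remark 3.2.** For $q=1/2$ and $\lambda_n=C\bar\lambda_n$, the rate is $n^{-1/2}+\{(\bar m+\log J)/n\}^{3/4}$, compared with $\{(m+\log J)/n\}^{1/3}$ in [1]. Conditions (B4) and (B5) of [1] are no longer needed. The limit in (iii) is of the type found by Knight and Fu [22]. We call (i), together with the limit in (iii) for $\lambda_0=0$, the *oracle property*. Part (iv) gives selection at both levels under an irrepresentable condition confined to the active groups.

### 3.2 The sharp threshold and lower bounds

(C4) Each null group has size $m$ and is disjoint from all other groups. The columns of $X_N$ are i.i.d. $N(0,I_n)$ and independent of $\epsilon\sim N(0,\sigma^2I_n)$. The matrix $X_S$ is deterministic, with $\|X_k\|^2\le n$ and $Z_S^\top Z_S\to\Sigma\succ0$.

Let $M(t)=\mathbb E(\zeta-t)_+^2$ for $\zeta\sim N(0,1)$, and let $\varphi(u)=1-\sqrt{(1-u)_+}$. For $\rho>0$, define

$$F_\rho(\ell)=\min_{t\ge0}\{t\ell+\varphi(\rho M(t))\},\qquad \Omega_q(\rho)=\sup_{\ell>0}\frac{H_1(F_\rho(\ell))}{\ell^q}.$$

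Also put $F^0(\ell)=\min_{t\ge0}\{t\ell+M(t)/2\}$ and $\omega_q=\sup_{\ell>0}F^0(\ell)/\ell^q$. Numerically, $\omega_{1/2}\approx0.458$.

**Lemma 3.2.** *The function $\Omega_q$ is positive, finite and nondecreasing, and*

$$\Omega_q(\rho)\sim\omega_q\rho^{1-q}\quad(\rho\to0),\qquad \Omega_q(\rho)\sim c_q(2\log\rho)^{q/2}\quad(\rho\to\infty).$$

*For each $\gamma\in(0,1)$ there is $c>0$ such that, for every $\rho$, some $\ell$ satisfies*

$$H_1(F_\rho(\ell))\ge\max\{(1-\gamma)\Omega_q(\rho)\ell^q,\ c(\rho\wedge1)\}.$$

The critical penalty is

$$\lambda^*=\max\{\lambda_J,\ \sigma^{2-q}n^{-q/2}\Omega_q(m/n)\}. \tag{7}$$

By Lemma 3.2, $\lambda^*\asymp\bar\lambda_n$.

**Theorem 3.3.** *Assume (C3) and (C4). For each $\alpha\in(0,1)$ there is $c>0$, not depending on $n$, such that both statements below hold with probability tending to one.*

*(i) For all $\lambda\in[(1+\alpha)\lambda^*,c]$, every minimizer selects exactly.*

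*(ii) For all $\lambda\le(1-\alpha)\lambda^*$, every minimizer selects a null group and has $\|\Delta\|_1\ge c(\lambda^*)^{1/(2-q)}$.*

**Corollary 3.1.** *Under (C3) and (C4), every deterministic tuning sequence satisfies*

$$\lim_{c\downarrow0}\liminf_{n\to\infty}\mathbb P\{\|\hat\beta-\beta^*\|_1\ge c(n^{-1/2}+\bar\lambda_n)\}=1.$$

*Some such sequence has the oracle property if and only if $\log J=o(n^{(1-q)/(2-q)})$ and $m=o(\sqrt n)$.*

**Remark 3.3.** The proof shows that, after rescaling by $1+o(1)$, these designs satisfy (C1) and (C2) with probability tending to one. Hence neither the constant in $\lambda_J$ nor the order of $\bar m$ in Theorem 3.1 can be lowered. For $q=1/2$ and $m=o(n)$, the threshold is

$$\lambda^*\sim\sigma^{3/2}n^{-3/4}\max\big\{(2/3)^{3/2}(2\log J)^{3/4},\ \omega_{1/2}\sqrt m\big\}.$$

The conditions involving $\eta$ and $d$ are also needed. To see this, take disjoint groups, orthonormal columns $Z_S$, and a unit vector $z_0$ orthogonal to them. Let the only null group consist of the column $z=(Z_Su+z_0)/\sqrt2$, where $\|u\|=1$. Then (C2) holds with $\kappa=1/2$.

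**Theorem 3.4.** *For this design and Gaussian noise, each statement below holds with probability at least $1/3$. The constants $c,C>0$ depend only on $q$.*

*(i) Suppose $T=S$, $\beta^*$ is constant within each group, $\min_{k\in S}\beta_k^*\ge4\nu\sqrt{2(1+\log|S|)}$, and $u=\pi/\eta$. Then no $\lambda$ with $\lambda^{(1-q)/(2-q)}>C/\eta$ selects exactly.*

*(ii) Suppose $|I|\ge100$, $u=-\mathbf 1_I/\sqrt{|I|}$, and the nonzero coefficients are sufficiently large, so that $d=|I|$. Then no $\lambda\le c(\nu^2d)^{1-q/2}$ selects exactly.*

## 4. CONCLUDING REMARKS

In the setting of [1], we have determined the selection threshold, the best estimation rate and the range of the oracle property. The lower bounds are specific to criterion (2). Other procedures, such as that of [13], can work with weaker signals under their own design conditions.

Like the theory in [1], our results concern global minimizers, and they give no guarantee for a particular algorithm. The best constant multiplying $\bar m$ over all fixed designs remains undetermined.

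## APPENDIX: PROOFS OF THEOREMS

We use four known facts.

**(F1)** (Šidák [16].) Centered jointly Gaussian variables satisfy $\mathbb P(|\zeta_k|\le w_k\ \forall k)\ge\prod_k\mathbb P(|\zeta_k|\le w_k)$.

**(F2)** If $g$ is standard Gaussian with density $f$, $K$ is closed and $0<\theta<1$, then

$$\mathbb E\,e^{\theta\operatorname{dist}(g,K)^2/2}\le\mathbb P(g\in K)^{-\theta/(1-\theta)}.$$

As in Maurey [17], this is the Prékopa–Leindler inequality with weights $1-\theta$ and $\theta$, applied to $e^{\theta\operatorname{dist}(\cdot,K)^2/2}f$, $\mathbf 1_Kf$ and $f$.

**(F3)** A 1-Lipschitz function of a $N(0,\nu^2I)$ vector has variance at most $\nu^2$. It exceeds its mean by more than $t$ with probability at most $e^{-t^2/(2\nu^2)}$.

**(F4)** (Gordon [19], in the form of [20].) Let the matrix $G$ and the vectors $g,h$ have independent $N(0,\nu^2)$ entries. For a fixed vector $z_0$, a compact set $\mathcal K$ and a continuous function $f$, put

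$$\Phi=\min_{b\in\mathcal K}\{\|z_0-Gb\|-f(b)\},\qquad \Psi=\min_{b\in\mathcal K}\Big\{\big(\big\|z_0-\|b\|g\big\|-h^\top b\big)_+-f(b)\Big\}.$$

Then $\mathbb P(\Phi<t)\le2\mathbb P(\Psi\le t)$ for all $t$. Letting $t\uparrow0$ gives $\mathbb P(\Phi<0)\le2\mathbb P(\Psi<0)$. If $\mathcal K$ is convex and $f=0$, then also $\mathbb P(\Phi>t)\le2\mathbb P(\Psi\ge t)$.

Below, $\Pi_A$ denotes the projection onto the span of $Z_A$.

**Proof of Lemma 2.1.** Put $L=\|\hat\beta_{A_j}\|_1$. Let $f(t)$ be the criterion after multiplying $\hat\beta_{A_j}$ by $t\ge0$. Then $f'(1)=0$ and $f(0)\ge f(1)$. The penalties of all other groups are concave in $t$, so

$$0\le f(0)-f(1)+f'(1)\le\tfrac12\|Z\hat\beta_{A_j}\|^2-(1-q)\lambda L^q\le2L^2-(1-q)\lambda L^q.$$

Thus $L^{2-q}\ge(1-q)\lambda/2$, which implies the claim. ∎

**Proof of Lemma 3.1.** The reduction from $H_a$ to a counting penalty follows She [15]. The use of (F1) for intersections of slabs goes back to Gluskin [18].

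The right side of (4) increases with the group norms, so we may shrink the null groups until they partition $N$. By homogeneity, take $\nu=\theta$. Then $g=\xi/\theta$ is standard Gaussian, $\theta a^2/2=\log J+x$, and $a\ge1$. Moreover,

$$\mu=C_1(m\wedge n)^{1-q}\Lambda^{q/2},\qquad \Lambda=\log(e+m/n),$$

where $C_1$ may be chosen large. Writing $L_j=\|b_{A_j}\|_1$, it suffices to show that

$$\mathcal F(b)=g^\top Ub-\tfrac12\|Ub\|^2-\sum_j\{H_a(L_j)+\mu L_j^q\}$$

is nowhere positive.

The function $\mathcal F$ attains its maximum at some $b$. If $0<L_j<a$, scaling block $j$ gives the second derivative

$$-\|Ub_{A_j}\|^2+L_j^2+\mu q(1-q)L_j^q>0,$$

which is impossible at a maximum. Hence $L_j\ge a$ for all $j$ in $\mathcal G=\{j:L_j>0\}$.

Put $C_2=-(2\theta)^{-1}\log(1-\theta)$. By Chernoff's bound, $\|g\|^2\le a^2+2C_2n$ except with probability $e^{-x}$. Suppose this holds and $\mathcal F(b)>0$. The first two terms of $\mathcal F$ total at most $\|g\|^2/2$, so $\mu L_j^q\le C_2n$ for $j\in\mathcal G$. Thus $2^{l_j}\le L_j<2^{l_j+1}$ for an integer $l_j\ge0$ with $\mu2^{l_jq}\le C_2n$. Call such integers admissible.

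Let $w_l=\mu2^{-l(1-q)}/4$. Then

$$\mu L_j^q\ge\mu2^{l_jq}/2+w_{l_j}L_j.$$

If $m>n$ and $l$ is admissible, then for large $C_1$,

$$w_l\ge\tfrac14\mu^{1/q}(C_2n)^{-(1-q)/q}\ge2\sqrt\Lambda.$$

So in all cases $me^{-w_l^2/4}\le m\wedge n$.

The function $\psi(w)=-\log\mathbb P(|\zeta|\le w)$ grows logarithmically at zero and is $O(e^{-w^2/2})$ at infinity. Hence $\psi(w)\le C_3w^{-q/(1-q)}e^{-w^2/4}$. For admissible $l$ and large $C_1$, it follows that

$$m\psi(w_l)\le C_3(m\wedge n)(\mu/4)^{-q/(1-q)}2^{lq}\le(1-\theta)\mu2^{lq}/4. \tag{8}$$

Let $K=\{z:|U_k^\top z|\le w_{l_j}\text{ for }k\in A_j,\ j\in\mathcal G\}$. Every $z\in K$ satisfies

$$g^\top Ub-\tfrac12\|Ub\|^2-\sum_{j\in\mathcal G}w_{l_j}L_j\le(g-z)^\top Ub-\tfrac12\|Ub\|^2\le\tfrac12\|g-z\|^2.$$

Therefore $\operatorname{dist}(g,K)^2>\sum_{j\in\mathcal G}(a^2+\mu2^{l_jq})$. For fixed $\mathcal G$ and fixed admissible $(l_j)$, facts (F1), (F2) and (8) bound the probability of this event by

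$$\prod_{j\in\mathcal G}J^{-1}e^{-x}\exp(-\theta\mu2^{l_jq}/4).$$

For large $C_1$, we have $\sum_{l\ge0}\exp(-\theta\mu2^{lq}/4)\le1/2$. Summing over $(l_j)$ and nonempty $\mathcal G$ gives at most $\{1+e^{-x}/(2J)\}^J-1\le e^{-x}$. ∎

**Proof of Theorem 3.1.**

*Step 1: a basic inequality.* Let $R\subset T$ consist of the indices of $S$ not counted by $d$. Put

$$b^o=\beta^*+(Z_R^\top Z_R)^{-1}Z_R^\top\xi,\qquad v=(\Pi_S-\Pi_R)\xi,\qquad U=(I_n-\Pi_S)Z.$$

By (C2), each coordinate of $b^o-\beta^*$ has standard deviation at most $\nu/\kappa$. Each of the events

$$b^o\ge\beta^*/2,\qquad \|v\|\le\nu(\sqrt d+\sqrt{2x}),\qquad \|\Pi_S\xi\|\le\nu(\sqrt{|S|}+\sqrt{2x})$$

therefore fails with probability at most $e^{-x}$. We work on these events and on (4), with $\theta^{-3}=1+\alpha/2$. Taking $C\ge1$, condition (5) gives

$$\|v\|^2\le3\tau^2/C,\qquad \tau^{1-q}\eta/\kappa\le1/C,\qquad \lambda\eta/\kappa\le\tau/C. \tag{9}$$

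Put $\delta=\hat\beta-b^o$ and $D=P_1(b^o)-P_1(\hat\beta)$, and note that $\delta_{T^c}\ge0$. From $Q(\hat\beta)\le Q(b^o)$,

$$\tfrac12\|Z\delta\|^2+\lambda P_0(\hat\beta)\le\|v\|\|Z\delta\|+\xi^\top U\hat\beta_N+\lambda D. \tag{10}$$

For $s>0$ and $t\ge0$, we have $s^q-t^q\le\min\{(s-t)_+^q,\ s^{q-1}(s-t)_+\}$. Applying this to each active group gives

$$D\le P_1(\delta_T),\qquad D\le2\eta\|\delta_T\|,\qquad P_1(\beta^*)-P_1(\hat\beta)\le\eta\|\Delta_T\|. \tag{11}$$

*Step 2: no null group is selected.* Suppose $\hat\beta_N\ne0$. Put $L_j=\|\hat\beta_{A_j}\|_1$ and

$$W=\sum_{j>J_1}\{(\lambda-\mu)L_j^q-H_a(L_j)\}.$$

Since $t^{1-q/2}$ is subadditive, (5) with large $C$ gives $c_qa^{2-q}+\mu\le(1-\alpha/8)\lambda$ and $\mu\le\lambda/8$.

Define $K$ by $K^q=4c_q^{-2/(2-q)}$. Call a null group large if $L_j>K\tau$, and small otherwise. A large group has $H_a(L_j)\le a^2/2\le\lambda L_j^q/8$. Let $P'$ and $P''$ be the sums of $L_j^q$ over the large and the small null groups. By (3) and Lemma 2.1,

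$$W\ge\tfrac34\lambda P'+\tfrac\alpha8\lambda P''\ge\frac{\alpha(1-q)}{16}\tau^2. \tag{12}$$

For large $C$, (9) and (12) give $\|v\|^2/(1-\theta)\le W/2$. Insert (4) in (10), and use $\|U\hat\beta_N\|=\|U\delta\|\le\|Z\delta\|$ and Young's inequality. This gives

$$\frac{1-\theta}4\|Z\delta\|^2+\frac W2\le\lambda D. \tag{13}$$

In particular, $P'\le\frac83P_1(\delta_T)$.

Let $\delta''$ be the restriction of $\delta$ to the union of the small null groups. Then $P_0(\delta-\delta'')\le P'$, so $\delta-\delta''$ lies in the cone of (C2). Hence

$$\kappa\|\delta_T\|\le\|Z\delta\|+\|\delta''\|_1\le\|Z\delta\|+(K\tau)^{1-q}P''.$$

By (9), (11) and (12), for large $C$,

$$\lambda D\le\frac{2\tau}C\|Z\delta\|+\frac{16K^{1-q}}{\alpha C}W\le\frac{1-\theta}4\|Z\delta\|^2+\frac{4\tau^2}{(1-\theta)C^2}+\frac W4.$$

With (13), this gives $W\le16\tau^2/\{(1-\theta)C^2\}$, contradicting (12) for large $C$.

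*Step 3: the active groups.* Now $\hat\beta_N=0$, so (C2) applies to both $\delta$ and $\Delta$. By (9)–(11),

$$\kappa\|\delta\|\le\|Z\delta\|\le2\|v\|+4\lambda\eta/\kappa\le\tau$$

for large $C$. Suppose $\hat\beta_{A_j}=0$ for an active $j$, and put $s=\|\beta^*_{A_j}\|_1$. Then $\eta\ge s^{q-1}$ and

$$\eta\|\delta\|\ge\sum_{k\in A_j\cap T}\pi_kb_k^o\ge s^q/2.$$

Hence $\|\delta\|\ge\eta^{-1/(1-q)}/2\ge C\tau/(2\kappa)$, a contradiction.

Finally, $Q(\hat\beta)\le Q(\beta^*)$ and (11) give $\frac12\|Z\Delta\|^2\le(\|\Pi_S\xi\|+\lambda\eta/\kappa)\|Z\Delta\|$. This proves (6). ∎

**Proof of Theorem 3.2.** Here $d\le|S|$ and $\eta$ are bounded. For every fixed $x$, condition (5) therefore holds for large $n$. This proves (i) and (ii).

With probability tending to one, $\hat\beta_N=0$ and $\hat\beta_T>0$. Let $\hat\pi$ be $\pi$ evaluated at $\hat\beta$, so that $\hat\pi\to_p\pi$. The Karush–Kuhn–Tucker conditions on $S$ say that

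$$\Delta_S=\mathcal U(Z_S^\top Z_S,\ Z_S^\top\xi-q\lambda_n\hat\pi).$$

The map $\mathcal U$ is continuous, and positively homogeneous in its second argument. Both limits follow.

Under the last condition in (iv), the limit has $u_I=0$ and $u_T=-q\Sigma_{TT}^{-1}\pi_T$. Its gradient on $I$ is $q(\pi_I-\Sigma_{IT}\Sigma_{TT}^{-1}\pi_T)>0$. The finite-sample gradient on $I$ is then positive with probability tending to one, which forces $\hat\beta_I=0$. ∎

**Proof of Lemma 3.2.** Positivity and monotonicity are immediate. Shifting the Gaussian density gives $M(t_0+t)\le e^{-t_0^2/2}M(t)$ for $t_0,t\ge0$. Taking $t=\sqrt{2\log(1/\ell)}$ in the definition of $F^0$ shows that $F^0(\ell)=o(\ell^q)$ as $\ell\to0$. Also $F^0\le1/4$. So $\omega_q$ is finite and is attained at some $\ell_0>0$.

At zero, $\varphi(u)\sim u/2$ and $H_1(u)\sim u$. Hence $H_1(F_\rho(\rho\ell))=(1+o(1))\rho F^0(\ell)$ uniformly in $\ell$ as $\rho\to0$. This gives the first asymptotic formula.

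For $\rho\ge1$, put $t_0=\sqrt{2\log\rho}$. Since $\varphi(u)\le u$, the shift inequality gives

$$F_\rho(\ell)\le t_0\ell+2F^0(\ell). \tag{14}$$

As $H_1$ is 1-Lipschitz, $\Omega_q(\rho)\le c_qt_0^q+2\omega_q$.

For fixed $s\in(0,1)$, we have $\rho M(st_0)\to\infty$ as $\rho\to\infty$. Thus $F_\rho(\ell)\ge\min(1,st_0\ell)$ for large $\rho$, and so $\Omega_q(\rho)\ge c_q(st_0)^q$. This gives the second formula.

For the last claim, take $\ell=\rho\ell_0$ when $\rho$ is small and $\ell=t_q/t_0$ when $\rho$ is large. On a compact range of $\rho$, monotonicity and (14) give $F_\rho(\ell)=o(\ell^q)$ uniformly as $\ell\to0$. Near-maximizing values of $\ell$ are therefore bounded away from zero, which suffices. ∎

**Proof of Theorem 3.3.** By scaling, take $\sigma=1$. Put $\rho=m/n$ and $\tau_*=(\lambda^*)^{1/(2-q)}$. Lemma 3.2, (C3) and the definition of $\bar m$ give

$$\tau_*\to0,\qquad \tau_*^2/\nu^2\asymp\log J+\bar m\to\infty,\qquad \log m=o(\tau_*^2/\nu^2),\qquad \bar m=O(m\wedge n). \tag{15}$$

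All random assertions below hold with probability tending to one.

Uniformly over $k\in N$, we have $\|Z_k\|=1+o(1)$ and $\|\Pi_SZ_k\|=o(1)$. Moreover,

$$\|Z\delta\|\ge\|Z_S\delta_S\|-\max_{k\in N}\|\Pi_SZ_k\|\,P_0(\delta)^{1/q}.$$

So (C2) holds with a fixed $\kappa$, even when $3$ is replaced by any fixed constant.

On $[0,1]$, the function $\varphi$ is convex and is the inverse of $2H_1$. For $0\le u'\le u\le u+s\le1$,

$$(u-u')/2\le\varphi(u)-\varphi(u')\le\varphi(u+s)-\varphi(u'+s). \tag{16}$$

We apply (F4) in dimension $n$ or $n-|S|$, with $\|z_0\|=1$. Let $\chi$ be the distance from $g$ to the unit sphere of $z_0^\perp$. Then $\chi=O_p(\nu)$ and

$$\big|\|z_0-Bg\|-\sqrt{1+B^2}\big|\le\chi B\qquad(B\ge0). \tag{17}$$

*Step 1: a bound for each null group.* Fix $\gamma\in(0,1)$ and put $\lambda_1=(1+\gamma)^2\lambda^*$. For $b\ge0$ supported on $N$, write $L_j=\|b_{A_j}\|_1$, $B_j=\|b_{A_j}\|$ and $u_j=2\lambda_1L_j^q$. We claim that, simultaneously for all $b$ and all null $j$ with $u_j\le1$, there is $r_j\in[0,\sqrt{u_j}]$ such that

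$$h_{A_j}^\top b_{A_j}+\chi B_j\le r_jB_j+\varphi(u_j)-\varphi(r_j^2). \tag{18}$$

Let $K$ be a large constant. Put $L^{(i)}=K\tau_*(1+\gamma)^i$ and $u^{(i)}=2\lambda^*(L^{(i)})^q$. Let $t_i$ attain $F_\rho(\nu L^{(i)})$, and put $\bar r_i^2=\rho M(t_i)$. By (F3), the probability that

$$\|(h_{A_j}-\nu t_i)_+\|>\bar r_i+\gamma\sqrt{u^{(i)}}/6$$

for some $j$ and some $i\ge1$ is at most $J\sum_i\exp\{-\gamma^2u^{(i)}/(72\nu^2)\}$. By (15), this tends to zero for large $K$. Also $\chi\le\gamma\sqrt{u^{(1)}}/6$.

Suppose first that $L^{(i-1)}\le L_j<L^{(i)}$ for some $i\ge1$. Then $(1+\gamma)u^{(i)}\le u_j\le1$. By (7), $2H_1(F_\rho(\nu L^{(i)}))\le u^{(i)}<1$, and so

$$\nu t_iL_j+\varphi(\bar r_i^2)\le\varphi(u^{(i)}).$$

In particular, $\bar r_i^2\le u^{(i)}$. Take $r_j^2=\bar r_i^2+\gamma u^{(i)}$, so that $r_j\ge\bar r_i+\gamma\sqrt{u^{(i)}}/3$. Since $b\ge0$, the left side of (18) is at most $\nu t_iL_j+r_jB_j$. Now (16), with $s=\gamma u^{(i)}$, gives (18).

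Suppose next that $L_j<K\tau_*$. Define $a$ by $c_qa^{2-q}=(1+\gamma)\lambda^*$, so that $a^2\ge2(1+\gamma)\nu^2\log J$. Put $w=\gamma K^{q-1}\tau_*/2$, and let $h'$ retain the entries of $h$ that exceed $w$. By (15),

$$\mathbb E\exp\Big\{\frac{\|h'_{A_j}\|^2}{(2+\gamma)\nu^2}\Big\}\le\big(1+Ce^{-cw^2/\nu^2}\big)^m\to1.$$

Markov's inequality and a union bound give $\max_j\|h'_{A_j}\|\le a$. Also $\chi\le w$. Take $r_j=\min(a,L_j)$. Since $B_j\le L_j$,

$$h_{A_j}^\top b_{A_j}+\chi B_j\le2wL_j+aB_j\le r_jB_j+2wL_j+H_a(L_j)-r_j^2/2.$$

By (3), $2wL_j+H_a(L_j)\le(1+2\gamma)\lambda^*L_j^q\le u_j/2$. Also $r_j^2\le2H_a(L_j)\le u_j$. The first inequality of (16) now gives (18).

*Step 2: proof of (i).* Let $\mathcal K=\{b\ge0\text{ on }N:2\lambda_1P_0(b)\le1\}$. For $b\in\mathcal K$, put $B=\|b\|$, $u=\sum_ju_j$ and $r^2=\sum_jr_j^2$. Raising the terms $r_j^2$ to $u_j$ one at a time, (16) gives

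$$\sum_j\{\varphi(u_j)-\varphi(r_j^2)\}\le\varphi(u)-\varphi(r^2).$$

Summing (18) therefore gives $h^\top b+\chi B\le rB+\varphi(u)-\varphi(r^2)$. By Cauchy–Schwarz, $\sqrt{1+B^2}\ge1-\varphi(r^2)+rB$. With (17), we obtain

$$\|z_0-Bg\|-h^\top b\ge\sqrt{1-u}.$$

Let $U=(I_n-\Pi_S)Z$ and $\xi'=(I_n-\Pi_S)\xi$. Conditionally on $\xi$, apply (F4) in the range of $I_n-\Pi_S$, with $G=U_N$, $z_0=\xi'/\|\xi'\|$ and $f(b)=\sqrt{1-u}$. It yields

$$\|z_0-Ub\|^2+2\lambda_1P_0(b)\ge1$$

on $\mathcal K$. Outside $\mathcal K$, this inequality is trivial.

Choose $\gamma$ and $\theta<1$ with $\theta^{q-1}(1+\gamma)^2<1+\alpha/2$. Replace $b$ by $\theta b/\|\xi'\|$ and use $\|\xi'\|\to_p1$. We find that

$$\xi^\top Ub\le\tfrac\theta2\|Ub\|^2+(1+\alpha/2)\lambda^*P_0(b)\qquad\text{for all }b\ge0\text{ on }N.$$

Now follow the proof of Theorem 3.1, using this bound in place of (4) and letting $x\to\infty$ with $\nu^2x=o(\tau_*^2)$. For $(1+\alpha)\lambda^*\le\lambda\le c$, the inequalities (9) hold with any prescribed $C$, once $c$ is small and $n$ is large.

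If $\hat\beta_N\ne0$, put $W=\alpha\lambda P_0(\hat\beta)/4$. Lemma 2.1 gives $W\ge\alpha(1-q)\tau^2/8$, and (13) follows as before. Thus $P_0(\delta)\le(8/\alpha)P_1(\delta_T)$, so $\kappa\|\delta_T\|\le\|Z\delta\|$ and $\lambda D\le2\tau\|Z\delta\|/C$. Then (13) gives $W\le8\tau^2/\{(1-\theta)C^2\}$, a contradiction for large $C$. Step 3 of that proof applies unchanged, and gives both exact selection and (6).

*Step 3: a null vector that lowers the criterion.* We construct $b\ge0$, supported on one null group, such that

$$Q(\beta^*)-Q(\beta^*+b)\ge c\tau_*^2\qquad\text{for all }\lambda\le(1-\alpha)\lambda^*. \tag{19}$$

By passing to subsequences, we may fix which term attains the maximum in (7).

If $\lambda^*=\lambda_J$, then $J\to\infty$. Put $a=\nu\sqrt{2\log J}$. Given $\xi$, the variables $Z_k^\top\xi$, $k\in N$, are i.i.d. $N(0,\nu^2\|\xi\|^2)$. One of them is therefore at least $(1-o(1))a$. Give that coordinate the value $t_qa$. By (3), the criterion falls by at least $\{(1-o(1))\lambda_J-\lambda\}(t_qa)^q$, which proves (19).

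Otherwise, take $\gamma=\alpha/3$ and choose $\ell$ by Lemma 3.2. Put $L=\ell/\nu$ and $u=2H_1(F_\rho(\ell))\le1$. Using (15),

$$u\ge2(1-\gamma)\lambda^*L^q,\qquad u\ge c\tau_*^2,\qquad \varphi(u)\le F_\rho(\ell).$$

We apply the convex half of (F4), as in the lasso analyses [20, 21]. Take $G$ to be the columns of $Z$ in one null group, $z_0=\xi/\|\xi\|$, $f=0$ and $\mathcal K=\{b\ge0:\|b\|_1\le L\}$. By (17) and the minimax theorem, $\Psi$ is at most the positive part of

$$\min_{b\in\mathcal K}\big\{\sqrt{1+\|b\|^2}+\chi\|b\|-h^\top b\big\}=\max_{\|v\|\le1,\ \|v'\|\le\chi}\Big\{\sqrt{1-\|v\|^2}-L\max_k(h_k-v_k-v_k')_+\Big\}.$$

Suppose $\Psi\ge\sqrt{1-(1-\gamma)u}$. Then there are $r,w\ge0$ with

$$wL+\varphi(r^2)\le\varphi((1-\gamma)u),\qquad \hat r(w):=\|(h-w)_+\|\le r+\chi. \tag{20}$$

Put $\bar r(w)^2=\mathbb E\hat r(w)^2=\rho M(w/\nu)$. By (F3), for each fixed $w$,

$$\mathbb E\{\hat r(w)-\bar r(w)\}^2\le2\operatorname{Var}\hat r(w)\le2\nu^2=o(u).$$

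Apply this at the boundedly many points where $\bar r$ is a positive multiple of $\gamma\sqrt u/24$ not exceeding $2\sqrt u$. Both functions are nonincreasing, so

$$\hat r(w)\ge\min\{\bar r(w),2\sqrt u\}-\gamma\sqrt u/12\qquad\text{for all }w\ge0.$$

Since $r\le\sqrt u$ and $\chi\le\gamma\sqrt u/12$, (20) gives $\bar r(w)\le r+\gamma\sqrt u/6$. Hence $\bar r(w)^2\le r^2+\gamma u/2$. By (16),

$$F_\rho(\ell)\le wL+\varphi(\bar r(w)^2)\le\varphi((1-\gamma/2)u)<\varphi(u),$$

a contradiction.

By (F4), some $b_0\in\mathcal K$ therefore has $\|z_0-Gb_0\|^2\le1-(1-\gamma)u$. For $b=\|\xi\|b_0$, the criterion falls by at least

$$\frac u2\Big\{1-\gamma-\frac{1-3\gamma}{1-\gamma}-o(1)\Big\}\ge c\tau_*^2.$$

This proves (19).

*Step 4: proof of (ii).* By (19) and (11),

$$c\tau_*^2\le Q(\beta^*)-Q(\hat\beta)\le\xi^\top Z\Delta-\tfrac12\|Z\Delta\|^2+\lambda\eta\|\Delta_T\|.$$

If $\hat\beta_N=0$, the right side is at most $\frac12(\|\Pi_S\xi\|+\lambda^*\eta/\kappa)^2=o_p(\tau_*^2)$, which is impossible. In every case, the right side is at most $(\|Z^\top\xi\|_\infty+\lambda^*\eta)\|\Delta\|_1$. By (15), $\|Z^\top\xi\|_\infty\le2\nu\sqrt{\log p}=O(\tau_*)$ and $\lambda^*=o(\tau_*)$. Hence $\|\Delta\|_1\ge c\tau_*$. ∎

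**Proof of Corollary 3.1.** Along indices with $\lambda_n\le\lambda^*/2$, Theorem 3.3(ii) gives the lower bound, because $n^{-1/2}+\bar\lambda_n=o((\lambda^*)^{1/(2-q)})$.

For the other indices, fix $k\in T$. If $\|\Delta\|_1$ is below a small fixed constant, then $\hat\beta_k>0$ and $|\hat\pi_k-\pi_k|\le C\|\Delta\|_1$. Stationarity gives

$$Z_k^\top Z\Delta=Z_k^\top\xi-q\lambda_n\hat\pi_k. \tag{21}$$

On the event that all columns of $Z$ have norm at most $2$, it follows that

$$C(1+\lambda_n)\|\Delta\|_1\ge|Z_k^\top\xi-q\lambda_n\pi_k|.$$

The Gaussian variable on the right has absolute mean of order $\lambda_n$ and standard deviation of order $n^{-1/2}$. Its absolute value exceeds $c(\lambda_n+n^{-1/2})$ with probability tending to one as $c\downarrow0$, uniformly in $n$. Since $\lambda_n>\lambda^*/2$, this proves the lower bound.

Suppose the oracle property holds. Then $\lambda_n>\lambda^*/2$ eventually, by Theorem 3.3(ii). Also $\sqrt nZ_k^\top Z\Delta$ converges in law to $(\Sigma\,\mathcal U(\Sigma,V))_k=V_k$, which is centered. By (21), $\sqrt n\lambda_n\to0$, and hence $\sqrt n\lambda^*\to0$.

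Conversely, if $\sqrt n\lambda^*\to0$, take $\lambda_n=2\lambda^*$. The proof of Theorem 3.3(i) gives exact selection and (6), and the proof of Theorem 3.2(iii) then gives the oracle limit. Finally, $\sqrt n\lambda^*\to0$ means $\log J+\bar m=o(n^{(1-q)/(2-q)})$, which is equivalent to the two stated conditions. ∎

**Proof of Theorem 3.4.** Suppose $\hat\beta$ selects exactly. Put $\tilde y_k=\beta_k^*+Z_k^\top\xi$ and, for $k\in A_j$, put $w_k=q\lambda\|\hat\beta_{A_j}\|_1^{q-1}$. Stationarity gives $\hat\beta_k=(\tilde y_k-w_k)_+$.

Adding the column $z$ cannot lower $Q$. By (3), its inner product with the residual $\xi-Z\Delta$ is therefore at most $(\lambda/c_q)^{1/(2-q)}$. The event $z_0^\top\xi\ge0$ has probability $1/2$ and is independent of $Z_S^\top\xi$. On this event,

$$\sum_{k\in S}u_k\min(\tilde y_k,w_k)\le\sqrt2\,c_q^{-1/(2-q)}\tau. \tag{22}$$

(i) With probability at least $1-2e^{-4}$, we have $\beta_k^*/2\le\tilde y_k\le3\beta_k^*/2$ for all $k\in S$. Then $w_k\ge q\lambda\pi_k/2$. Every active group is selected and $\beta^*$ is constant on it, so $w_k<3\beta_k^*/2\le3\tilde y_k$. The left side of (22) is thus at least $q\lambda\eta/6$. This forces $\tau^{1-q}\eta\le C$.

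(ii) By Chebyshev's inequality, $\sum_{k\in I}(-\tilde y_k)_+\ge\nu d/5$ with probability at least $0.87$. By Lemma 2.1, $w_k\le C\tau$, which is bounded over the stated range of $\lambda$. If the nonzero coefficients are large enough, then with probability at least $0.99$ every active group has a fitted norm so large that $w_k\le\nu/10$. The left side of (22) is then at least $\nu\sqrt d/10$. This contradicts $\lambda\le c(\nu^2d)^{1-q/2}$ for small $c$.

In both cases, the events used hold together with probability at least $1/3$. ∎

## REFERENCES

[1] Xie, W., Yang, H. Nonnegative hierarchical lasso with a mixed $(1,\frac12)$-penalty and a fast solver, Stat. Interface 12 (2019) 599–615.

[2] Yuan, M., Lin, Y. Model selection and estimation in regression with grouped variables, J. R. Statist. Soc. B 68 (2006) 49–67.

[3] Huang, J., Ma, S., Xie, H., Zhang, C.-H. A group bridge approach for variable selection, Biometrika 96 (2009) 339–355.

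[4] Zhou, N., Zhu, J. Group variable selection via a hierarchical lasso and its oracle property, Stat. Interface 3 (2010) 557–574.

[5] Huang, J., Horowitz, J.L., Ma, S. Asymptotic properties of bridge estimators in sparse high-dimensional regression models, Ann. Statist. 36 (2008) 587–613.

[6] Huang, J., Breheny, P., Ma, S. A selective review of group selection in high-dimensional models, Statist. Sci. 27 (2012) 481–499.

[7] Zhang, C.-H., Zhang, T. A general theory of concave regularization for high-dimensional sparse estimation problems, Statist. Sci. 27 (2012) 576–593.

[8] Hu, Y., Li, C., Meng, K., Qin, J., Yang, X. Group sparse optimization via $\ell_{p,q}$ regularization, J. Mach. Learn. Res. 18 (2017), no. 30.

[9] Li, X., Hu, Y., Li, C., Yang, X., Jiang, T. Sparse estimation via $\ell_q$ optimization method in high-dimensional linear regression, arXiv:1911.05073.

[10] Xie, W., Yang, H. A knowledge-driven nonconvex square-root regularization framework for joint group sparsity and structured smoothness, arXiv:2610.35428.

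[11] Liu, Y., Lin, Y., Song, X., Liu, C., Liu, S. Nonnegative group bridge and application in financial index tracking, Statist. Papers 65 (2024).

[12] Cai, T.T., Zhang, A.R., Zhou, Y. Sparse group lasso: optimal sample complexity, convergence rate, and statistical inference, IEEE Trans. Inform. Theory 68 (2022) 5975–6002.

[13] Liu, S., Li, Z., Zhang, Y., Yin, J. Exact recovery in the double sparse model: sufficient and necessary signal conditions, arXiv:2501.04551.

[14] Chen, X., Xu, F., Ye, Y. Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization, SIAM J. Sci. Comput. 32 (2010) 2832–2852.

[15] She, Y. On the finite-sample analysis of $\Theta$-estimators, Electron. J. Statist. 10 (2016) 1874–1895.

[16] Šidák, Z. Rectangular confidence regions for the means of multivariate normal distributions, J. Amer. Statist. Assoc. 62 (1967) 626–633.

[17] Maurey, B. Some deviation inequalities, Geom. Funct. Anal. 1 (1991) 188–197.

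[18] Gluskin, E.D. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces, Math. USSR Sb. 64 (1989) 85–96.

[19] Gordon, Y. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, Lecture Notes in Math. 1317 (1988) 84–106.

[20] Thrampoulidis, C., Oymak, S., Hassibi, B. Regularized linear regression: a precise analysis of the estimation error, Proc. Mach. Learn. Res. 40 (2015) 1683–1709.

[21] Stojnic, M. A framework to characterize performance of LASSO algorithms, arXiv:1303.7291.

[22] Knight, K., Fu, W. Asymptotics for lasso-type estimators, Ann. Statist. 28 (2000) 1356–1378.
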